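# The computational cost of beating random consistency

Claude

*Autonomous unpublished manuscript*

**Abstract**

A classifier can be right by luck. The pure accuracy (PA), which equals Cohen's κ, discounts this random consistency. We determine how much computation it takes to learn by the PA. Suppose that the minority class has probability $p$, that some linear classifier has PA at least $\kappa$, and that either the features or the majority class are Gaussian in $\mathbb R^d$. The distribution is otherwise arbitrary. For all $p\le 1/2$ and all $\kappa$ below an absolute constant, we show that the statistical query cost of finding a classifier with PA at least $\kappa/2$ is $d^{\Theta(K)}$, where

$$K=\Big(1+\frac p\kappa\Big)^2\ln\frac e{p+\kappa}.$$

Once $\kappa$ exceeds $p$, the exponent is therefore only $\log(1/\kappa)$, however rare the minority class is. Earlier agnostic learners give exponents polynomial in $1/\kappa$. More generally, exponent $O(k)$ suffices for a PA regret of order $\theta\sqrt{\ln(e/\theta)/k}$, where $\theta$ is the larger of $p$ and the best linear PA. The logarithmic exponent disappears if the learner must compete with quadratic classifiers.

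**Keywords** Random consistency · Pure accuracy · Class imbalance · Agnostic learning · Statistical queries

## 1 Introduction

An auditor who inspects invoices at random will now and then catch a fraud. An auditor with a little insight will catch a few more. Only the additional catches are evidence of skill, and they may be far fewer or far more numerous than the lucky ones.

Wang et al. (2020) called the lucky agreement between a classifier and the labels *random consistency*. They removed it from the accuracy (A) and proposed the resulting pure accuracy (PA) as a learning objective. They studied its optimal rule and its generalization, and optimized it by searching for a threshold on a fitted posterior probability. Their underlying claim was that random consistency is an obstacle to learning.

The guarantee behind their learning method depends on a good posterior estimate. Without one, the basic algorithmic question is open: if some linear classifier beats chance by $\kappa$, how hard is it to find a classifier that does comparably well? The question matters most when one class is rare and the signal is weak, since the A then carries almost no information. We answer it under a Gaussian assumption. The difficulty turns out to be governed by the ratio of lucky hits to skilled hits.

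### 1.1 Related work

The PA coincides with the statistic of Cohen (1960) and is a linear-fractional measure. Such measures reduce to cost-sensitive losses, and plug-in rules are consistent for them (Koyejo et al. 2014; Parambath et al. 2014; Kotłowski and Dembczyński 2017). Bao and Sugiyama (2020) and Mao et al. (2025) designed surrogate objectives. These results do not bound the time needed to compete with the best linear classifier under arbitrary labels. Without distributional assumptions this is believed to be intractable (Daniely 2016).

From the side of computational learning theory, polynomial regression learns halfspaces under Gaussian features to additive error $\gamma$ in time $d^{O(1/\gamma^2)}$ (Kalai et al. 2008; Diakonikolas et al. 2010). This is optimal for statistical queries (Diakonikolas et al. 2021). The denominator of the PA can be of order $p$, so our task calls for $\gamma\approx p\kappa$. A surface area analysis (Pesenti et al. 2026) reduces the dependence on $p$ but keeps a factor $\kappa^{-2}$ in the exponent.

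Multiplicative guarantees on the error probability are also known. There are constant-factor algorithms (Diakonikolas et al. 2018) and approximation schemes (Daniely 2015), recently extended to arbitrary halfspaces (arXiv:2612.46328). When the PA is small, the optimal cost-sensitive loss is of order $p$. A scheme of this kind would thus need relative error about $\kappa$, and its exponent would again be polynomial in $1/\kappa$.

Logarithmic exponents are known under restrictions on the noise: for Massart noise (Diakonikolas et al. 2022), and for reliable learning, where the competing halfspace has no false positives (Diakonikolas et al. 2024). These are the closest algorithms to ours. We take from them the idea of a random walk guided by Hermite tensors. We also use polynomial filtering (Diakonikolas et al. 2018), random contraction of tensors (Ma et al. 2016), and one-sided polynomial fitting (Kanade and Thaler 2014). Majorants with small relative error were studied by Diakonikolas et al. (2026). Our lower bounds use the hidden direction method of Diakonikolas et al. (2017), with periodic perturbations in the spirit of Bruna et al. (2021).

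### 1.2 Contributions

Our main tool is a learner that loses only a small *fraction* of the recall of a halfspace, even when that recall is tiny. It rests on a dichotomy. Minority points that lie too far out for low-degree polynomials can either be covered by a region of negligible Gaussian mass, or they reveal a direction along which the search makes substantial progress. In summary:

- For an arbitrary minority class, we match the Gaussian mass of any halfspace and a $1-\gamma$ fraction of its recall $\beta$ with exponent $O(\gamma^{-2}\ln(e/\beta))$ (Theorem 1). This gives a regret bound for the PA that shrinks with the optimal PA (Theorem 2).
- We prove statistical query lower bounds (Theorem 3). Together with the algorithm, they determine the exponent of recovering half of the optimal PA at every degree of imbalance (Corollary 1).
- We show that the logarithmic exponent fails already for slabs (Theorem 4).

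Section 2 sets up the task, and Sect. 3 explains the scale of the answer. Section 4 gives the learning method, Sect. 5 the lower bounds, and Sect. 6 concludes. A citation in the heading of a statement marks it as known or as a variant of a known argument. Proofs are collected in the Appendix.

## 2 Preliminaries

Let $(X,Y)\in\mathbb R^d\times\{+1,-1\}$ with $d\ge2$ and $p=\mathbb P(Y=+1)\in(0,1/2]$. Let $P$ be the law of $X$ given $Y=+1$, and let $Q=\mathcal N(0,I_d)$. We write $Pf$ or $P[f]$ for $\int f\,dP$. All results hold in each of two models.

- **Gaussian features.** The law of $X$ is $Q$, and the labels are arbitrary. Put $p_0=0$.
- **Gaussian majority.** The law of $X$ given $Y=-1$ is $Q$, and $P$ is arbitrary. Put $p_0=p$.

We identify a classifier with its probability $f(x)\in[0,1]$ of predicting $+1$. Its Gaussian mass is $\alpha=Qf$, its recall is $\beta=Pf$, and its rate of positive predictions is $q=p_0\beta+(1-p_0)\alpha$.

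**Definition 1** (Wang et al. 2020) With random accuracy $RA=pq+(1-p)(1-q)$, the pure accuracy is

$$PA=\frac{A-RA}{1-RA}=\frac{2p(\beta-q)}{W},\qquad W=p+(1-2p)q. \tag{1}$$

Note that $W\ge\max\{p,q/2\}$. Differentiating (1) on $[0,1]^2$ gives

$$-2/p\le\partial_\alpha PA\le0,\qquad 0\le\partial_\beta PA\le2. \tag{2}$$

Let $PA^*\ge0$ be the supremum of the PA over halfspaces $H=\{x:w\cdot x\ge t\}$ with $\|w\|=1$. The letters $c,C$, and all constants hidden in $O(\cdot)$ and $\asymp$, are positive and absolute.

### 2.1 The learning task

**Definition 2** Let $0<\varepsilon\le\kappa/2\le1/2$. A learner *solves the task* $(p,\kappa,\varepsilon)$ if, on every distribution of the model, it returns with probability at least $1/2$ a classifier $h$, not necessarily linear, with

$$PA(h)\ge\min\{PA^*,\kappa\}-\varepsilon .$$

**Definition 3** (Kearns 1998) A *statistical query* (SQ) of tolerance $\xi$ returns the expectation of a chosen $[-1,1]$-valued function of the data, with an adversarial error of at most $\xi$.

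The *cost* of an SQ learner is the larger of its running time and its inverse tolerance. We count real arithmetic operations and allow eigendecompositions and Gaussian random numbers. Answering each query from fresh examples gives an ordinary learner whose time and sample size are polynomial in the cost. The *exponent* $E(p,\kappa,\varepsilon)$ is the infimum of all $a$ such that the task can be solved at cost $d^a$ for all large $d$.

We treat $p$ and $Q$ as known. Given examples, $p$ can be estimated, and an unknown nondegenerate Gaussian can be whitened to within total variation $\eta$ of $Q$ from $\mathrm{poly}(d/\eta)$ points. By (2), the whitening changes our guarantees by $O(\eta/p)$.

## 3 On the random and pure parts of the recall

**Example 1** (Two kinds of hits) Take a classifier with $q=p$ and PA equal to $\kappa$. By (1), its recall is

$$\beta=p+(1-p)\kappa .$$

The first term counts lucky hits and the second counts skilled hits. The recall is thus of order $\theta=\max\{p,\kappa\}$. To preserve half of the PA, a learner may lose only a fraction of order $\kappa/\theta$ of the recall.

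We will see that exponent $k$ corresponds to losing about $\psi(\beta)/\sqrt k$ in recall, where

$$\psi(x)=x\sqrt{\ln(e/x)},\qquad\psi(0)=0.$$

On $(0,1]$ the function $\psi$ is increasing and $\psi(x)/x$ is decreasing. Example 1 then suggests the exponent

$$K(p,\kappa,\varepsilon)=\frac{\psi(\max\{p,\kappa\})^2}{\varepsilon^2}. \tag{3}$$

## 4 A learning method for weak signals

Fix an integer $k\ge256$ and $\eta\in(0,1/2]$. Let $J$ be the least integer with $4^J\ge k+\ln(1/\eta)$. For $0\le i\le J$ put

$$\tau_i=2^{i+4},\qquad r_i=2\min\{k,4^i\},\qquad\zeta_i=\frac{e^{-r_i}}{(i+1)^2}.$$

Further, put

$$\Lambda=\tau_J,\qquad\Delta=\frac1{100k\Lambda^2},\qquad B=\{x:\|x\|\le\sqrt d+\Lambda\}.$$

Call a quantity *affordable* if it is at most $(dk)^{O(k)}\eta^{-O(1)}$. Both $e^{\Lambda^2}$ and $\Lambda^{2k}\le k!\,e^{\Lambda^2}$ are affordable.

### 4.1 Setting aside regions of negligible mass

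For a unit vector $u$, write $x=su+z$ with $z\perp u$. Let $He_j$ be the monic Hermite polynomials. Let $\mathbf{He}_j(z)$ be the symmetric Hermite tensors on $u^\perp$, so that $\mathbf{He}_j(z)(v,\dots,v)=He_j(v\cdot z)$ for unit $v\perp u$.

**Lemma 1** *Given $u$ and SQ access to $P$, one can construct at affordable cost sets $S_0,\dots,S_J\subseteq u^\perp$ with the following property. Let $\nu_i$ be the restriction of $P$ to $\{x\in B:z\notin S_i\}$, and let $T_{ij}=\nu_i[\mathbf{He}_j(z)]$. Then*

$$Q(z\in S_i)\le e^{-9\tau_i^2},\qquad\|T_{ij}\|_F\le(15\tau_i)^j\quad(1\le j\le r_i).$$

We call $u$ together with these sets a *frame*.

### 4.2 The direction search

Fix a halfspace $H=\{w\cdot x\ge t\}$, unknown to the learner. In a given frame write $w=au+bv$, where $b\ge0$ and $v\perp u$ is a unit vector.

**Definition 4** A frame is *settled* for $w$ if $\|w-u\|\le\Delta$, or if $\Delta<\|w-u\|\le\sqrt2$ and

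$$\nu_i(v\cdot z\ge\tau_i)\le\zeta_i\qquad\text{for all }0\le i\le J. \tag{4}$$

When (4) fails, one of the tensors $T_{ij}$ correlates with $v^{\otimes j}$, but the correlation may be exponentially small in $j$. The next lemma extracts a vector whose correlation with $v$ does not decay with $j$.

**Lemma 2** *Let $T$ be a $j$-linear form on a Euclidean space, $v$ a unit vector and $\rho\in(0,1]$, with $|T(v,\dots,v)|\ge\rho^j\|T\|_F>0$. Leave a uniformly random argument of $T$ free and fill the others with independent standard Gaussian vectors. The resulting vector $y$ satisfies*

$$\mathbb P\big(|y\cdot v|>\tfrac\rho2\|y\|\big)\ge\exp(-Cj/\rho^2).$$

Set

$$M=\max\{2,(J+1)^{1/k}\},\qquad\rho=\frac1{200M},\qquad D_n=\sqrt2\,(1-\rho^2/16)^{n/2},$$

and let $n^*$ be the first $n$ with $D_n\le\Delta$.

**Algorithm 1** Direction search

> **Require:** SQ access to $P$.
>
> Choose $u_0=\pm e_1$ with a random sign. For $n=0,\dots,n^*$:
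>
> 1. Build a frame on $u_n$ and record it.
> 2. With probability $1/2$, set $u_{n+1}=u_n$.
> 3. Otherwise choose $i\le J$, $j\le r_i$ and a sign uniformly at random. Estimate $T_{ij}$ to Frobenius error at most $1$, and draw $y\in u_n^\perp$ from the estimate as in Lemma 2. Let $u_{n+1}$ be the normalization of $u_n\pm\frac{\rho D_n}4\frac y{\|y\|}$, or $u_n$ if $y=0$.
>
> **Ensure:** The recorded frames.

**Lemma 3** *For every $w$, an affordable number of runs of Algorithm 1 records a frame settled for $w$ with probability at least $1-\eta$.*

### 4.3 Fitting a score in a frame

In a given frame, divide $[-\Lambda,\Lambda]$ into intervals $I$ of length $\Delta^2$, and identify $I$ with the slice $\{s\in I\}$. Let

$$O=B^c\cup\{|s|>\Lambda\}\cup\{z\in S_J\},\qquad\text{so that}\quad Q(O)\le4e^{-\Lambda^2/2}\le\eta .$$

Let $\mathcal F_\alpha$ be the convex set of functions

$$F=\mathbf 1_O+\sum_I\mathbf 1_I(s)\Big(g_I(z)+\sum_{i<J}c_{Ii}\mathbf 1_{S_i}(z)\Big),$$

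where $c_{Ii}\ge0$, each $g_I$ is a sum of squares of polynomials of degree at most $k$, and the *price* satisfies

$$\sum_IQ(I)\Big(Qg_I+\sum_{i<J}c_{Ii}e^{-9\tau_i^2}\Big)\le\alpha. \tag{5}$$

Since $s$ and $z$ are independent under $Q$, every $F\in\mathcal F_\alpha$ has $QF\le\alpha+\eta$.

Let $Z$ be standard normal, with density $\varphi$ and upper tail $\bar\Phi$, and write $y_+=\max\{y,0\}$.

**Lemma 4** (after Szegő 1975) *For every real $\sigma\le\sqrt k$ there is a nonnegative polynomial $m_\sigma$ of degree at most $2k$ such that $m_\sigma\ge1$ on $[\sigma,\infty)$ and*

$$\mathbb E\,m_\sigma(Z)\le\bar\Phi(\sigma+k^{-1/2})\exp\big(14(\sigma_++2)/\sqrt k\big).$$

Lemma 4 handles the slices in which $H$ is near the origin. The sets $S_i$ handle those in which it is far away. Mixing the two gives the following bound.

**Lemma 5** *Suppose the frame is settled for $w$, $Q(H)\le\alpha$ and $P(H)=\beta$. Then some $F\in\mathcal F_\alpha$ satisfies $P[\min\{1,F\}]\ge\beta-C\psi(\beta)/\sqrt k$.*

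The learner maximizes the concave objective $P[\min\{1,F\}]$ over $\mathcal F_\alpha$ in every recorded frame, and keeps the best score $f=\min\{1,F\}$.

**Theorem 1** *Let $k\ge2$, $\eta\in(0,1/2]$ and $\alpha\in[0,1]$. There is an SQ learner of cost $(dk)^{O(k)}\eta^{-O(1)}$ with the following property. For every distribution $P$ and every halfspace $H$ with $Q(H)\le\alpha$ and $P(H)=\beta$, it returns with probability at least $1-\eta$ a function $f:\mathbb R^d\to[0,1]$ with*

$$Qf\le\alpha+\eta,\qquad Pf\ge\beta\Big(1-C\sqrt{\frac{\ln(e/\beta)}k}\Big)-\eta .$$

The loss in Theorem 1 does not depend on $\alpha$, and the power of $1/\eta$ does not depend on $k$. The halfspace may therefore have very small Gaussian mass.

### 4.4 The threshold search

To obtain a deterministic classifier, we run Theorem 1 on a grid of values of $\alpha$ and threshold each score on a grid. We return the candidate with the largest estimated PA, counting a constant classifier among the candidates.

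**Theorem 2** *Let $k\ge2$ and $\eta\in(0,1/2]$. In either model, an SQ learner of cost $(dk)^{O(k)}(p\eta)^{-O(1)}$ returns with probability at least $1-\eta$ a deterministic classifier $h$ with*

$$PA(h)\ge PA^*-C\,\theta\sqrt{\frac{\ln(e/\theta)}k}-\eta,\qquad\theta=\max\{p,PA^*\}.$$

*In particular, with $K$ as in (3), the task $(p,\kappa,\varepsilon)$ is solved at cost $(dK)^{O(K)}(p\varepsilon)^{-O(1)}$.*

For instance, if $PA^*\ge\kappa\ge p$, then 99% of $PA^*$ is obtained in time $(d\ln(e/\kappa))^{O(\ln(e/\kappa))}p^{-O(1)}$. This is quasi-polynomial in $d$ and $1/\kappa$ jointly, and a fixed polynomial in the imbalance.

## 5 Lower bounds for learning by the pure accuracy

We start from a minority class that depends only on $s=x_1$, and perturb it along a hidden direction without changing its low-degree moments. Below, norms and orthogonality of univariate functions refer to $\mathcal N(0,1)$, and $f^{\le m}$ is the projection of $f$ on the polynomials of degree at most $m$.

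**Lemma 6** (after Diakonikolas et al. 2021) *For every bounded measurable $f$ there is a $g$ with $\|g\|_\infty\le3^m\|f^{\le m}\|_2$ and $(f-g)^{\le m}=0$. Moreover, $3^m\|(e^{\mathrm i\omega y})^{\le m}\|_2\le e^{-\omega^2/8}$ whenever $m\le\omega^2/12$.*

**Lemma 7** (after Diakonikolas et al. 2017) *Fix $m\ge1$ and bounded functions $R_0(s)$ and $R(s,y)$ with $R(s,\cdot)^{\le m}=0$ for all $s$. Let $P_0$ and $P_v$, for unit $v\perp e_1$, have densities $R_0(x_1)$ and $R_0(x_1)+R(x_1,v\cdot x)$ with respect to $Q$. Suppose that these are admissible minority classes in the model, and that every classifier has $PA\le\kappa_0$ under $P_0$.*

*Let $d$ be large and $\xi=d^{-m/10}$. For every learner making at most $\exp(d^{1/4})$ queries of tolerance $\xi$, there are a $v$ and valid answers for $P_v$ such that, with probability at least $3/4$, its output has $PA\le\kappa_0+2\xi$.*

**Theorem 3** *In either model, for all $p\in(0,1/2]$, $\kappa\in(0,1]$ and $0<\varepsilon\le\min\{\kappa/2,c\}$,*

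$$E(p,\kappa,\varepsilon)\ge c\,K(p,\kappa,\varepsilon)\times\begin{cases}1,&\kappa\le p,\\[2pt] \dfrac{\ln(e/\kappa)}{\ln(e/\varepsilon)},&\kappa>p.\end{cases}$$

Theorems 2 and 3 agree up to a constant factor whenever $\kappa\le p$, and whenever $\varepsilon$ is at least a fixed power of $\kappa$. Taking $\varepsilon=\kappa/2$ gives our main conclusion.

**Corollary 1** *In either model, uniformly over $p\in(0,1/2]$ and $\kappa\in(0,c]$,*

$$E(p,\kappa,\kappa/2)\asymp\Big(1+\frac p\kappa\Big)^2\ln\frac e{p+\kappa}.$$

By Example 1, $p/\kappa$ is, up to a factor of two, the ratio of lucky to skilled hits. When skilled hits dominate, the exponent is logarithmic. When lucky hits dominate, it grows with the square of this ratio.

Rarity of the minority class does not by itself produce the logarithm.

**Theorem 4** *Define $PA^*$ with slabs $\{t\le w\cdot x\le t'\}$ in place of halfspaces. Then, in either model, $E(p,\kappa,\kappa/2)\ge c\kappa^{-2}$ for all $0<p\le\kappa\le c$.*

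The same bound follows for quadratic classifiers and for intersections of two halfspaces, since both classes contain the slabs.

## 6 Conclusion

We have determined, up to a constant factor, the exponent of recovering half of the best linear PA under Gaussian features or a Gaussian majority class. The result gives a quantitative form to the view that random consistency obstructs learning. It also shows that weak linear signals about a rare class can be learned far faster than guarantees for the error probability suggest.

The lower bounds concern SQ learners, a class that includes our algorithm. When $\kappa>p$ and $\varepsilon$ is smaller than every fixed power of $\kappa$, a gap of at most a factor $O(\ln(e/\varepsilon))$ remains. The constants are large, and we make no claim of practical efficiency. Closing the gap and treating non-Gaussian majority classes are natural next problems.

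## Appendix: Proofs

We use the following standard Gaussian facts. For (G2) and (G3), see O'Donnell (2014, Chaps. 9 and 11).

**(G1)** We have $\varphi(y)/\bar\Phi(y)\le y_++1$. Hence $\bar\Phi(y-\delta)\le\bar\Phi(y)e^{\delta(y_++1)}$ for $\delta\ge0$. For $y\ge0$ we also have $\varphi(y)/\bar\Phi(y)\ge\max\{y,3/4\}$ and $(1+y)^2\asymp\ln(e/\bar\Phi(y))$.

**(G2)** A polynomial $g$ of degree at most $j$ in Gaussian variables satisfies $\|g\|_a\le(a-1)^{j/2}\|g\|_2$ for $a\ge2$.

**(G3)** For a symmetric $j$-tensor $U$, the polynomial $\langle U,\mathbf{He}_j\rangle$ is a combination of Hermite polynomials of degree exactly $j$, with $L^2$ norm $\sqrt{j!}\,\|U\|_F$.

### Proof of Lemma 1

Fix $i$ and $1\le j\le r_i$. Put $\tau=\tau_i$, $a=10\tau^2/j\ge1$ and $V=(2ea)^j$. Let $\Psi(z)$ list the orthonormal Hermite polynomials of degree exactly $j$ on $u^\perp$. Since $|He_n(y)|\le(|y|+\sqrt n)^n$, we have $\|\Psi\|^2\le\Gamma$ on $B$ for an affordable $\Gamma$.

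Start from $G=0$ and repeat the following step. Estimate $P[\Psi\Psi^\top\mathbf 1_{B\cap\{G<1\}}]$ by a symmetric matrix with operator norm error at most $1$. If the top eigenvalue of the estimate is at most $3V$, stop. Otherwise let $g$ be the inner product of $\Psi$ with a top unit eigenvector, and add $g^2/\Gamma$ to $G$.

Each addition raises $QG$ by $1/\Gamma$. Because $g^2\le\Gamma$ on $B$, it raises $P[\min\{G,2\}]$ by at least

$$P[g^2\mathbf 1_{B\cap\{G<1\}}]/\Gamma\ge2V/\Gamma .$$

There are therefore at most $\Gamma/V$ additions, and the final polynomial $G_j$ has $QG_j\le1/V$. By (G2) and the triangle inequality, $\|G_j\|_{L^a(Q)}\le(2a)^j/V=e^{-j}$. Thus $Q(G_j\ge1)\le e^{-ja}=e^{-10\tau^2}$.

Let $S_i=\bigcup_{j\le r_i}\{G_j\ge1\}$. Its mass is at most $r_ie^{-10\tau^2}\le e^{-9\tau^2}$. The stopping rule gives $\nu_i[g^2]\le4V$, and so $|\nu_i[g]|\le2\sqrt V$, for every unit-norm $g$ in the span of $\Psi$. By (G3),

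$$\|T_{ij}\|_F\le2\sqrt{j!\,V}\le2(20e\tau^2)^{j/2}\le(15\tau)^j.\qquad\square$$

We will pass from these tensors to ordinary moments through the identity $y^r=\sum_j\binom rj\mathbb E[Z^{r-j}]He_j(y)$, whose coefficients are nonnegative. Since $r_i$ is even, it gives for every $\lambda>0$:

$$|T_{ij}(v,\dots,v)|\le\lambda^j\ \text{ for all }1\le j\le r_i\quad\Longrightarrow\quad\nu_i[(v\cdot z)^{r_i}]\le\mathbb E(\lambda+Z)^{r_i}\le(\lambda+\sqrt{r_i})^{r_i}. \tag{6}$$

### Proof of Lemma 2

Put $L=2/\rho^2-1\ge1$. Let $V_l=\mathbb E\,T(g_1,\dots,g_j)^2$, where the $g$'s are independent centered Gaussian vectors, the first $l$ with covariance $I+Lvv^\top$ and the others with covariance $I$. Expanding in an orthonormal basis containing $v$ gives

$$V_0=\|T\|_F^2,\qquad V_j\ge(1+L)^jT(v,\dots,v)^2\ge2^jV_0 .$$

Hence $V_l\ge2V_{l-1}>0$ for some $l$. This argument is the free one with probability $1/j$. Condition on that event.

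Let $\mathbb P'$ be the law under which the first $l-1$ vectors have the enlarged covariance. Then $V_{l-1}=\mathbb E'\|y\|^2$ and $V_l=\mathbb E'\|y\|^2+L\,\mathbb E'(y\cdot v)^2$. It follows that $\mathbb E'\|y\|^2\le L\,\mathbb E'(y\cdot v)^2$.

Let $\mathcal A=\{(y\cdot v)^2>\|y\|^2/(2L)\}$. This event implies $|y\cdot v|>\frac\rho2\|y\|$, and

$$\mathbb E'[(y\cdot v)^2\mathbf 1_{\mathcal A}]\ge\tfrac12\mathbb E'(y\cdot v)^2>0 .$$

By (G2), $\mathbb E'(y\cdot v)^4\le9^j(\mathbb E'(y\cdot v)^2)^2$. The Cauchy–Schwarz inequality now gives $\mathbb P'(\mathcal A)\ge9^{-j}/4$.

To return to $\mathbb P$, let $\mathcal L$ be the density of $\mathcal N(0,1+L)$ relative to $\mathcal N(0,1)$, and put $a=1+1/(2L)$. Then

$$\mathbb E\,\mathcal L(Z)^a=(1+L)^{(1-a)/2}\big(1-(a-1)L\big)^{-1/2}\le\sqrt2 .$$

The density $d\mathbb P'/d\mathbb P$ is a product of $l-1$ independent copies of $\mathcal L(Z)$. Hölder's inequality gives $\mathbb P'(\mathcal A)\le2^{j/2}\mathbb P(\mathcal A)^{1/(2L+1)}$. Therefore $\mathbb P(\mathcal A)\ge e^{-CjL}$. $\square$

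### Proof of Lemma 3

Put $M_i=(i+1)^{2/r_i}$. We claim that

$$M_i\le M,\qquad\sqrt{r_i}\,M_i\le2^{i+1}=\tau_i/8. \tag{7}$$

The first bound is immediate when $r_i=2k$, and otherwise follows from $(i+1)^{4^{-i}}\le2^{1/4}$. For the second, $\frac12\ln r+\frac2r\ln(i+1)$ is convex in $\ln r$. It thus suffices to check $r=2$ and $r=2\cdot4^i$, where the bound holds.

With probability at least $1/2$ we have $\|w-u_0\|\le D_0$. Suppose that $\|w-u_n\|\le D_n$ and the $n$th frame is not settled. We show that $\|w-u_{n+1}\|\le D_{n+1}$ with conditional probability at least $e^{-CkM^2}$.

If $\|w-u_n\|\le D_{n+1}$, step 2 achieves this. Otherwise, since $w\cdot u_n\ge0$,

$$b\ge\|w-u_n\|/\sqrt2\ge D_n/2 .$$

Condition (4) fails for some $i$. With $\lambda=\tau_i/(2eM_i)$ this gives

$$\nu_i[(v\cdot z)^{r_i}]>\zeta_i\tau_i^{r_i}=(2\lambda)^{r_i}.$$

By (7), $\lambda\ge(4/e)\sqrt{r_i}\ge\max\{2,\sqrt{r_i}\}$. Hence (6) yields a $j\le r_i$ with $|T_{ij}(v,\dots,v)|>\lambda^j$. Any valid estimate $\widehat T$ of this tensor satisfies

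$$|\widehat T(v,\dots,v)|\ge(\lambda/2)^j,\qquad\|\widehat T\|_F\le(16\tau_i)^j .$$

As $\lambda/(32\tau_i)\ge1/(64eM)\ge\rho$, Lemma 2 applies. Using $J+1\le M^k$, we find that with probability at least $e^{-CkM^2}$ step 3 selects this pair $(i,j)$ and a signed unit vector $\hat y\perp u_n$ with $\hat y\cdot v\ge\rho/2$. In that case

$$\Big\|w-u_n-\frac{\rho D_n}4\hat y\Big\|^2\le D_n^2-2\cdot\frac{\rho D_n}4\cdot\frac{D_n}2\cdot\frac\rho2+\frac{\rho^2D_n^2}{16}=D_{n+1}^2 .$$

The updated vector has norm at least $1$. Normalizing it is thus a projection on the unit ball, which does not increase the distance to $w$.

A frame with $\|w-u\|\le D_{n^*}$ is settled, and $n^*=O(M^2\ln\Lambda)$. One run therefore succeeds with probability at least $\exp(-CkM^4\ln\Lambda)$.

If $M=2$, the inverse of this probability is $\Lambda^{O(k)}$. If $M>2$, then both $k$ and $M$ are at most $J+1\le\log_2\Lambda$, and the inverse is $\exp(O(\ln^6\Lambda))=e^{O(\Lambda^2)}$. Both quantities are affordable, and repetition finishes the proof. $\square$

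### Proof of Lemma 4

If $\sigma<-\sqrt k$, take $m_\sigma=1$. Chebyshev's inequality gives $\bar\Phi(\sigma+k^{-1/2})\ge1-2/k\ge e^{-28/\sqrt k}$.

Now let $|\sigma|\le\sqrt k$, and let $y_1<\dots<y_k$ be the zeros of $He_k$. The Chebyshev–Markov–Stieltjes construction (Szegő 1975, Theorem 3.41.1 and its proof) provides, for each $l\ge2$, a polynomial $m$ of degree at most $2k-2$ with

$$m\ge\mathbf 1_{[y_l,\infty)}\ \text{ on }\mathbb R,\qquad\mathbb E\,m(Z)\le\bar\Phi(y_{l-1}).$$

The function $f(y)=He_k(y)e^{-y^2/4}$ solves $f''+(k+\frac12-\frac{y^2}4)f=0$. The coefficient exceeds $k/4$ on $|y|\le\sqrt{3k}$. By Sturm comparison, every open subinterval of this range of length $2\pi/\sqrt k$ contains a zero. Hence $\sigma-4\pi/\sqrt k<y_{l-1}<y_l\le\sigma$ for some $l$.

The corresponding polynomial has mean at most $\bar\Phi(\sigma-4\pi/\sqrt k)$. Apply (G1) and $4\pi+1<14$. $\square$

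### Proof of Lemma 5

We may assume $\beta>0$ and $\ell=\ln(e/\beta)<k$, since otherwise the claim is trivial. Then $e^{-k}\le\beta$. We bound the *loss* $P[\mathbf 1_H(1-F)_+]$.

**Case 1: $\|w-u\|\le\Delta$.** We have $r_J=2k$. Lemma 1, (6) and Markov's inequality give

$$\nu_J(v\cdot z>44\Lambda)\le(16/44)^{2k}\le e^{-2k}.$$

Every point of $H\setminus O$ with $v\cdot z\le44\Lambda$ has $s\ge t-45\Delta\Lambda$, because $1-a\le\Delta$ and $b\le\Delta$. Put $g_I=e^{-2/k}$ on the slices meeting $[t-45\Delta\Lambda,\infty)$, and set all other terms to zero.

If there are such slices, then $t\le2\Lambda$. By (G1) their total mass is at most

$$\bar\Phi(t-46\Delta\Lambda)\le\alpha\,e^{46\Delta\Lambda(2\Lambda+1)}\le\alpha\,e^{2/k}.$$

So (5) holds, and the loss is at most $2\beta/k+e^{-2k}\le3\beta/k$.

**Case 2: $\Delta<\|w-u\|\le\sqrt2$ and (4) holds.** Here $b\ge\Delta/\sqrt2$. In a slice $I$, the halfspace is $\{v\cdot z\ge(t-as)/b\}$. This threshold varies over $I$ by at most $\Delta^2/b\le k^{-1/2}$. Let $\sigma=\sigma_I$ be its infimum. Then

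$$\alpha_I:=Q(H\cap I)\ge Q(I)\,\bar\Phi(\sigma+k^{-1/2}).$$

We spend at most $\alpha_I$ on each slice, which ensures (5). Note that $m_\sigma(v\cdot z)$ is an admissible sum of squares, because $m_\sigma$ is a nonnegative univariate polynomial.

If $\sigma<16$, take $g_I=e^{-252/\sqrt k}m_\sigma(v\cdot z)$. By Lemma 4 the price is at most $\alpha_I$. These slices lose at most $252\beta/\sqrt k$ in total.

If $\sigma\ge16$, define the *level* of $I$ as the largest $i\le J$ with $\tau_i\le\sigma$. Put $\mu_i=\min\{1,100\tau_i/\sqrt k\}$, and note that $\mu_J=1$. At level $J$ we add nothing, since $O$ already contains $\{z\in S_J\}$. At level $i<J$ we use

$$(1-\mu_i)\,m_\sigma(v\cdot z)+\mu_i\mathbf 1_{S_i}(z),$$

omitting the first term when $\mu_i=1$.

To bound the price at a level $i<J$, note that $\sigma<2\tau_i$ and $e^{-9\tau_i^2}\le\frac12\bar\Phi(2\tau_i+1)$. So $\mathbf 1_{S_i}$ has price at most $\alpha_I/2$. If $\mu_i<1$, Lemma 4 applies, and $m_\sigma$ has price at most $e^{0.3\mu_i}\alpha_I\le(1+\mu_i/2)\alpha_I$. The mixture thus has price at most

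$$\big[(1-\mu_i)(1+\mu_i/2)+\mu_i/2\big]\alpha_I\le\alpha_I .$$

A point of $H$ in a slice of level $i$ has $v\cdot z\ge\tau_i$ and $F\ge1-\mu_i$. It has $F\ge1$ unless $x\in B$ and $z\notin S_i$. Let $\beta_i$ be the $P$-mass of $H$ in all slices of level $i$. By (4), these slices lose at most $\mu_i\min\{\beta_i,\zeta_i\}$. We sum over three ranges of $i$.

- Levels with $4^i\le\ell$ lose at most $1600\beta\sqrt{\ell/k}$, as $\sum_i\beta_i\le\beta$.
- Levels with $\ell<4^i\le k$ lose at most $1600k^{-1/2}e^{-\ell}\sum_i2^ie^{-4^i}\le1600\beta/\sqrt k$.
- Levels with $4^i>k$ lose at most $e^{-2k}\sum_i(i+1)^{-2}\le\beta/\sqrt k$.

The total is $O(\beta\sqrt{\ell/k})$. $\square$

### Proof of Theorem 1

Replacing $k$ by $\max\{k,256\}$ only affects constants. By Lemmas 3 and 5, it remains to maximize $P[\min\{1,F\}]$ over $\mathcal F_\alpha$ at affordable cost.

Let $\Psi$ list the orthonormal Hermite polynomials of degree at most $k$ on $u^\perp$. Write

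$$g_I=\Psi^\top U_I\Psi/Q(I),\qquad c_{Ii}=e^{9\tau_i^2}c'_{Ii}/Q(I).$$

The matrices $U_I$ and scalars $c'_{Ii}$ form a block-diagonal positive semidefinite matrix $U$, and (5) reads $\operatorname{tr}U\le\alpha$. This set has Frobenius diameter at most $2$, and projection on it takes an eigendecomposition.

Outside $O$ we have $F(x)=\langle U,N(x)\rangle$ for an explicit $N$ with $\|N(x)\|_F\le\Gamma$. The bound $\Gamma\ge1$ is affordable because $Q(I)\ge\Delta^2\varphi(\Lambda)$. The objective has the supergradient $P[N\mathbf 1_{\{F<1\}}]$, which queries estimate to Frobenius error $\eta/8$.

After $n$ steps of projected supergradient ascent, the averaged iterate is within $O(\Gamma/\sqrt n)+\eta/4$ of the optimum. An affordable $n$ makes this at most $\eta/2$. Finally, estimate $Pf$ for each frame to within $\eta/4$ and keep the best. $\square$

### Proof of Theorem 2

Let $\delta=1/\lceil32/(p\eta)\rceil$. Run Theorem 1 with accuracy $\delta$ at every multiple of $\delta$ in $[0,1]$. The candidates are the zero classifier and, for every returned $f$, the classifiers $\mathbf 1\{f\ge l\delta\}$ with $1\le l\le1/\delta$. Estimate the Gaussian mass and recall of each to within $\delta$. By (2), choosing the largest estimated PA loses at most $8\delta/p\le\eta/4$.

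If $PA^*\le\eta/2$, the zero classifier suffices. Otherwise take a halfspace with mass $\alpha$, recall $\beta$, denominator $W$ and PA value $\kappa_H\ge PA^*-\eta/2$. Put $\gamma=\min\{\beta,C\psi(\beta)/\sqrt k\}$.

Consider the run at the first grid point that is at least $\alpha$. With probability at least $1-\delta$, the average $\bar f$ of its thresholded classifiers satisfies

$$Q\bar f\le\alpha+2\delta,\qquad P\bar f\ge\beta-\gamma-2\delta .$$

The numerator and the positive denominator of (1) are affine in the classifier, so one of these classifiers has PA at least $PA(\bar f)$. By (2), this is at least $PA(\alpha,\beta-\gamma)-\eta/4$.

Lowering the recall by $\gamma$ lowers the numerator by at most $2p\gamma$ and does not raise the denominator. Hence

$$\max\{0,PA(\alpha,\beta-\gamma)\}\ge\kappa_H-2p\gamma/W .$$

Put $x=p\beta/W$. Then $x\le\beta$, and $x=\kappa_H/2+pq/W\le3\theta$. Therefore

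$$p\,\psi(\beta)/W=x\sqrt{\ln(e/\beta)}\le\psi(x)\le3\psi(\theta),$$

which proves the regret bound.

For the task, take $\eta=\varepsilon/2$ and let $k$ be a large constant multiple of $K$, rounded up. If $PA^*\le\kappa$, the regret is at most $\varepsilon$ because $\psi$ is increasing. If $PA^*>\kappa$, it is at most $\varepsilon PA^*/\kappa$ because $\psi(\max\{p,x\})/x$ is decreasing. In the latter case $PA(h)\ge PA^*(1-\varepsilon/\kappa)\ge\kappa-\varepsilon$. $\square$

### Proof of Lemma 6

For a polynomial $h$ of degree at most $m$, (G2) and $\|h\|_2^3\le\|h\|_1\|h\|_4^2$ give $\|h\|_2\le3^m\|h\|_1$. On these polynomials, the functional $h\mapsto\mathbb E[fh]$ thus has norm at most $3^m\|f^{\le m}\|_2$ with respect to $L^1$. The Hahn–Banach theorem represents it by the required $g\in L^\infty$.

For the second claim, Hermite expansion gives

$$\|(e^{\mathrm i\omega y})^{\le m}\|_2^2=e^{-\omega^2}\sum_{j\le m}\frac{\omega^{2j}}{j!}\le2^me^{-\omega^2/2},$$

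and $(3\sqrt2)^m\le e^{\omega^2/8}$. $\square$

### Proof of Lemma 7

For large $d$, a random choice gives at least $\exp(\sqrt d/10)$ unit vectors $v\perp e_1$ with pairwise $|v\cdot v'|\le d^{-1/4}$. Put $R_v(x)=R(x_1,v\cdot x)$ and $\chi=\|R\|_\infty$. Hermite expansion in the second variable gives $|Q[R_vR_{v'}]|\le\chi^2d^{-m/4}$ for $v\ne v'$.

Let $|f|\le1$, and suppose that $n$ of the vectors have $|Q[fR_v]|>\xi$. Summing with signs and applying Cauchy–Schwarz gives

$$n^2\xi^2\le n\chi^2+n^2\chi^2d^{-m/4}.$$

So $n\le2\chi^2/\xi^2$ for large $d$. In either model, replacing $P_0$ by $P_v$ changes the expectation of a query by $Q[fR_v]$, for some $|f|\le1$ that does not depend on $v$. The same holds for the recall of a classifier.

Run the learner with exact answers for $P_0$. For every value of its random choices, all but a $o(1)$ fraction of the vectors $v$ change every query, and the recall of the output, by at most $\xi$. Some fixed $v$ therefore has this property with probability at least $3/4$. For that $v$, answer as under $P_0$ whenever this is valid. The claim follows from (2). $\square$

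### Proof of Theorem 3

We choose a small constant $c_1$, a large constant $x_0$, and then a sufficiently small constant $c_0$. We may assume $\kappa\le c_0$. Indeed, for $\varepsilon\le c_0/2$, lowering $\kappa$ to $c_0$ makes the task easier and reduces the claimed bound by at most a constant factor.

By Lemma 7, it suffices to construct instances with $\min\{PA^*,\kappa\}-\varepsilon>\kappa_0$ under every $P_v$. They give $E\ge m/10$.

**The common construction.** For $\kappa_0\in[0,1)$, formula (1) gives

$$PA-\kappa_0=\frac{A_0}W(\beta-\lambda\alpha-\mu),$$

where

$$A_0=2p(1-p_0)-\kappa_0(1-2p)p_0,\qquad\lambda=\frac{(1-p_0)(2p+\kappa_0(1-2p))}{A_0},\qquad\mu=\frac{\kappa_0p}{A_0}.$$

Here $p\le A_0\le2p(1-p_0)$. Consequently $\max\{p,\kappa_0/2\}\le\lambda p\le2p+\kappa_0$ and $\mu\le\kappa_0$.

Define $t_0$ by $\bar\Phi(t_0)=(1-\mu)/\lambda$. For a number $t_1$ and a function $r\ge-1$ with $r(s,\cdot)^{\le m}=0$, both specified below, put

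$$R_0(s)=\lambda\mathbf 1\{s\ge t_0\}+\mu\frac{\mathbf 1\{s\ge t_1\}}{\bar\Phi(t_1)},\qquad R(s,y)=\lambda\mathbf 1\{s\ge t_0\}\,r(s,y).$$

Then $P_0$ and $P_v$ are probability distributions. They are admissible in both models if their densities are at most $1/p$. Under $P_0$ every classifier has $\beta\le\lambda\alpha+\mu$, and hence $PA\le\kappa_0$.

Define $T\ge0$ by $\bar\Phi(T)=p$. For $b\in(0,1]$ let $a=\sqrt{1-b^2}$, $w=ae_1+bv$, $y=v\cdot x$ and $H=\{w\cdot x\ge T\}$. This halfspace has $\alpha=p$ and $W\le3p$. Under $P_v$ it therefore has $PA\ge\kappa_0+G/3$ whenever the following quantity is nonnegative:

$$G:=P_v(H)-\lambda p-\mu=\lambda Q[r\mathbf 1_H\mathbf 1_{s\ge t_0}]-\lambda Q(H,\,s<t_0)-\mu Q(H^c\mid s\ge t_1). \tag{8}$$

Two of the three cases below use the perturbation

$$r(s,y)=\tfrac12\Big[\sin\frac{\omega(as+by-T)}b-g(s,y)\Big],\qquad m=\lfloor\omega^2/12\rfloor. \tag{9}$$

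Applying Lemma 6 to $\sin\omega y$ and $\cos\omega y$ provides a correction with $|g|\le2e^{-\omega^2/8}$. Thus $|r|\le1$ for large $\omega$.

Put $\Omega=\omega/b$. Two integrations by parts and $\int_T^\infty|\varphi''|\le(T+3)\varphi(T)$ give

$$\int_T^\infty\sin(\Omega(x-T))\varphi(x)\,dx\ge\frac{\varphi(T)}\Omega-\frac{(T+3)\varphi(T)}{\Omega^2}.$$

So if $\omega/b\ge2(T+3)$, then

$$Q[r\mathbf 1_H]\ge\frac{b\,\varphi(T)}{4\omega}-p\,e^{-\omega^2/8}. \tag{10}$$

**Case A: $\kappa\le p$ and $\varepsilon\le c_1p$.** Take $\kappa_0=0$, so that $R_0=1$. Use (9) with $b=1$ and $\omega=\varphi(T)/(48\varepsilon)$. The densities are at most $2\le1/p$.

By (G1), $\omega\asymp p(1+T)/\varepsilon\asymp\psi(p)/\varepsilon$. For small $c_1$, inequality (10) applies and its second term is at most half of the first. Thus $G\ge6\varepsilon$ and $PA^*\ge2\varepsilon$. Since $m\asymp K$, this case is complete.

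**Geometry for the remaining cases.** From now on $p\le\kappa/c_1$, and we will take $\kappa_0\le\kappa$. Put

$$\ell=\ln\frac1\kappa,\qquad L=\ln\frac1\varepsilon,\qquad D=\frac\ell8,\qquad\sigma=\frac D{4\sqrt L},\qquad b=\frac\sigma T,\qquad t_1=T+\frac DT .$$

For small $c_0$ we have $T^2\ge\ell\ge9$. Also $\sigma^2\le D/4$, so $b\le1$. By (G1),

$$\bar\Phi(t_1)\ge p\kappa^{1/4},\qquad\bar\Phi(T-D/T)\le p\kappa^{-1/4}\le(1-\mu)/\lambda .$$

The second bound shows that $t_0\le T-D/T$. The first shows that the densities are at most $1/p$ whenever $|r|\le101$, again for small $c_0$.

Under $Q$, write $s=aZ_1-bZ_2$ and $y=bZ_1+aZ_2$, where $Z_1=w\cdot x$ and $Z_2$ are independent standard normals. We use $a\ge1-b^2$ twice.

- If $Z_1\ge T$ and $s<T-D/T$, then $Z_2>(D-\sigma^2)/\sigma\ge D/(2\sigma)$.
- If $s\ge t_1$ and $x\notin H$, then $y<-(D-2\sigma^2)/\sigma\le-D/(2\sigma)$.

Since $\bar\Phi(D/(2\sigma))\le e^{-2L}$, we obtain

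$$Q(H,\,s<t_0)\le p\varepsilon^2,\qquad Q(H^c\mid s\ge t_1)\le\varepsilon^2. \tag{11}$$

**Case B: $\kappa>p$ and $\kappa/\varepsilon\ge x_0$.** Write $x_1=\kappa/\varepsilon$ for this ratio. Take $\kappa_0=\kappa-2\varepsilon$, so that $\kappa/4\le\lambda p\le3\kappa$. Use (9) with $\omega=\sigma x_1/200$.

Since $L=\ell+\ln x_1$, we have $\omega^2\ge cx_1^2/(1+\ln x_1)$. For large $x_0$ it follows that $e^{-\omega^2/8}\le1/x_1$. Moreover $\omega/b\ge4T\ge2(T+3)$. As $\varphi(T)\ge Tp$, inequality (10) gives $Q[r\mathbf 1_H]\ge49p/x_1$. By (8) and (11),

$$G\ge12\varepsilon-7\kappa\varepsilon^2\ge6\varepsilon .$$

Hence $PA^*\ge\kappa$, while $\kappa-\varepsilon>\kappa_0$. Finally, $m\asymp x_1^2\ell^2/L\asymp K\ell/L$, as claimed.

**Case C: all other parameters.** Here $K=O(\ell)$, so it suffices to prove $E\ge c\ell$ for the easiest task, $\varepsilon=\kappa/2$. With this choice $\sigma^2\asymp\ell$. Take

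$$\kappa_0=\kappa/4,\qquad m=\lfloor\sigma^2/8\rfloor,\qquad r=100\cdot\mathbf 1\{y\ge\sigma\}-g(y).$$

Lemma 6 provides $g$ with $\|g\|_\infty\le100\cdot3^me^{-\sigma^2/4}\le1$ for small $c_0$.

The half of $H$ on which $Z_2\ge0$ has $y\ge\sigma$. Using $\lambda p\ge\kappa/8$, (8) and (11), we obtain

$$G\ge\lambda p\,(49-101\varepsilon^2)-\kappa\varepsilon^2\ge3\kappa .$$

Thus $PA^*\ge\kappa$, while $\kappa/2>\kappa_0$ and $m\asymp\ell$. $\square$

### Proof of Theorem 4

Let $f$ have period $20\kappa$ and equal $(20\kappa/p)\mathbf 1_{[0,p]}-1$ on $[0,20\kappa)$. Its constant Fourier coefficient is zero, and the others have modulus at most $1$. Put $\omega=\pi/(10\kappa)$ and $m=\lfloor\omega^2/12\rfloor$.

The Fourier series of $f$ converges in Gaussian $L^2$. Lemma 6 therefore gives a correction $g$ with

$$\|g\|_\infty\le2\sum_{n\ge1}e^{-n^2\omega^2/8}\le1 .$$

Take $R_0=1$ and $R=(f-g)/2$. The densities lie between $0$ and $1+10\kappa/p\le1/p$.

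The slab $\{0\le v\cdot x\le p\}$ has Gaussian mass $\alpha\in[p/3,p/2]$, and $R\ge9\kappa/p$ on it. So $\beta-\alpha\ge3\kappa$ and $W\le3p$, and by (1) its PA is at least $\kappa$. Lemma 7 with $\kappa_0=0$ gives $E\ge m/10\ge c\kappa^{-2}$. $\square$

## References

*A proper SQ PTAS for agnostic learning of arbitrarily biased ReLUs.* Preprint, arXiv:2612.46328, Sect. 5.4.

Bao, H., & Sugiyama, M. (2020). Calibrated surrogate maximization of linear-fractional utility in binary classification. In *AISTATS*.

Bruna, J., Regev, O., Song, M. J., & Tang, Y. (2021). Continuous LWE. In *STOC*.

Cohen, J. (1960). A coefficient of agreement for nominal scales. *Educational and Psychological Measurement*, 20(1), 37–46.

Daniely, A. (2015). A PTAS for agnostically learning halfspaces. In *COLT*.

Daniely, A. (2016). Complexity theoretic limitations on learning halfspaces. In *STOC*.

Diakonikolas, I., Kane, D. M., & Nelson, J. (2010). Bounded independence fools degree-2 threshold functions. In *FOCS*.

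Diakonikolas, I., Kane, D. M., & Stewart, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. In *FOCS*.

Diakonikolas, I., Kane, D. M., & Stewart, A. (2018). Learning geometric concepts with nasty noise. In *STOC*.

Diakonikolas, I., Kane, D. M., Pittas, T., & Zarifis, N. (2021). The optimality of polynomial regression for agnostic learning under Gaussian marginals in the SQ model. In *COLT*.

Diakonikolas, I., Kane, D. M., Kontonis, V., Tzamos, C., & Zarifis, N. (2022). Learning general halfspaces with general Massart noise under the Gaussian distribution. In *STOC*.

Diakonikolas, I., Ren, L., & Zarifis, N. (2024). Reliable learning of halfspaces under Gaussian marginals. arXiv:2411.11238.

Diakonikolas, I., Iakovidis, G., Kane, D. M., & Liu, S. (2026). Testable learning of general halfspaces under Massart noise. arXiv:2602.22300.

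Kalai, A. T., Klivans, A. R., Mansour, Y., & Servedio, R. A. (2008). Agnostically learning halfspaces. *SIAM Journal on Computing*, 37(6), 1777–1805.

Kanade, V., & Thaler, J. (2014). Distribution-independent reliable learning. In *COLT*.

Kearns, M. (1998). Efficient noise-tolerant learning from statistical queries. *Journal of the ACM*, 45(6), 983–1006.

Kotłowski, W., & Dembczyński, K. (2017). Surrogate regret bounds for generalized classification performance metrics. *Machine Learning*, 106(4), 549–572.

Koyejo, O., Natarajan, N., Ravikumar, P., & Dhillon, I. S. (2014). Consistent binary classification with generalized performance metrics. In *NIPS*.

Ma, T., Shi, J., & Steurer, D. (2016). Polynomial-time tensor decompositions with sum-of-squares. In *FOCS*.

Mao, A., Mohri, M., & Zhong, Y. (2025). Principled algorithms for optimizing generalized metrics in binary classification. arXiv:2512.23133.

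O'Donnell, R. (2014). *Analysis of Boolean functions*. Cambridge University Press.

Parambath, S. P., Usunier, N., & Grandvalet, Y. (2014). Optimizing F-measures by cost-sensitive classification. In *NIPS*.

Pesenti, L., Slot, L., & Wiedmer, M. (2026). Agnostic learning in (almost) optimal time via Gaussian surface area. arXiv:2603.06027.

Szegő, G. (1975). *Orthogonal polynomials* (4th ed.). American Mathematical Society.

Wang, J., Qian, Y., & Li, F. (2020). Learning with mitigating random consistency from the accuracy measure. *Machine Learning*, 109, 2247–2281.
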